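# Sharp design conditions for the Grouped Variables Lasso under most orderings of the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model, the Grouped Variables Lasso of Chesneau and Hebiri cuts the ordered list of $p$ covariates into blocks of length $[\log p]$. We ask how far its design assumptions can be weakened when a small fraction of the orderings is excluded. Our results hold for large $p$ and $k\le\sqrt p$, up to constants depending on the restricted eigenvalue.

For every design, the restricted eigenvalue condition for $k$ blocks holds under most orderings if and only if the corresponding condition for Slope holds for $k$ single covariates. The sparsity oracle inequality then covers vectors with an order of $k\log p$ non-zero coefficients. Under the weaker condition used for the Lasso, the inequality holds for most orderings up to an order of $kq/\log p$ active blocks, where $q$ is the effective number of non-zero coefficients per block. An example with $n=p$ shows that this threshold is optimal: beyond it, the estimator can be inconsistent for every value of its tuning parameter.

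## 1 Introduction

Suppose that we observe
$$Y=X\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_n),\tag{1.1}$$
where $X$ is a deterministic $n\times p$ matrix with non-zero columns $\xi_1,\dots,\xi_p$, and $\beta^*\in\mathbb R^p$ is unknown. The dimension $p$ may be much larger than $n$. Prediction errors are measured with $\|a\|_n^2=n^{-1}\sum_i a_i^2$.

Under a restricted eigenvalue (RE) condition of order $k$, the Lasso and the Dantzig selector satisfy a sparsity oracle inequality (SOI). If $\beta^*$ has at most $k$ non-zero coefficients, each of them costs an order of $\sigma^2n^{-1}\log p$ [6]. The Slope estimator [8], whose penalty is a sorted $\ell_1$ norm, is analysed under a stronger, weighted RE condition [3].

Chesneau and Hebiri [9] cut the covariates into consecutive blocks of length $[\log p]$ and penalize the sum of the block norms. They prove that this Grouped Variables Lasso (GVL) satisfies, with high probability,
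$$\|X\hat\beta-X\beta^*\|_n^2\le C\sigma^2\,\frac{s\log(np)}{n},\tag{1.2}$$
where $s$ is the number of active blocks. For full blocks, this improves the bound of the Lasso by a factor $\log p$.

Their assumptions restrict the correlations within and between blocks. Huang and Zhang [11] and Lounici, Pontil, van de Geer and Tsybakov [14] use sparse or restricted eigenvalue conditions for groups instead. Such conditions involve $s\log p$ covariates at once. To our knowledge, they have been deduced from RE conditions on single covariates only when these are assumed at order $s\log p$.

The blocks of the GVL come from the numbering of the covariates alone. We therefore ask what (1.2) requires under a typical numbering. For large $p$, for $k\le\sqrt p$, and up to constants, we obtain three answers.

- The RE condition for $k$ blocks holds under most orderings exactly when the RE condition of Slope holds at order $k$. This is true design by design (Theorem 4.1).
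- For most orderings, (1.2) holds for $s\lesssim k$ under the condition of Slope, and for $s\lesssim kq/\log p$ under that of the Lasso. Here $q\in[1,\log p]$ measures how well the active blocks are filled (Theorem 4.2).
- The threshold $kq/\log p$ cannot be improved, and the exceptional orderings cannot be removed from that statement (Theorem 4.3).

The good orderings depend only on $X$, and they serve all supports and all signs. The results apply, for instance, when the columns of a sensing matrix are assigned at random to the coordinates of a block-sparse signal.

Randomization has been used before to strengthen design properties. Krahmer and Ward [12] and Oymak, Recht and Soltanolkotabi [16] show that a restricted isometry of order $k$ with random column signs embeds sets of squared Gaussian width $O(k)$. For our blocks, this gives only $s\lesssim k/\log p$. Bajwa, Duarte and Calderbank [1] treat random supports and random coefficients, under bounds on the block coherences and on the spectral norm. It is also known that stable recovery of $k$-sparse vectors requires $n\gtrsim k\log(p/k)$ [10]. Our results show that, under most orderings, these additional dimensions are available to the GVL.

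Section 2 defines the estimator and Section 3 introduces the design conditions. The results are stated in Section 4 and proved in Section 5.

## 2 The Grouped Variables Lasso (GVL) estimator

Let $d=[\log p]$ be the integer part of $\log p$. As in [9], we take $L=p/d$ to be an integer. An *ordering* is a permutation $\pi$ of $\{1,\dots,p\}$. It defines the blocks
$$G_l=\pi\big(\{(l-1)d+1,\dots,ld\}\big),\qquad l=1,\dots,L.$$
The GVL estimator with tuning parameter $\lambda\ge0$ is any
$$\hat\beta\in\operatorname*{Argmin}_{\beta\in\mathbb R^p}\Big\{\|Y-X\beta\|_n^2+2\lambda\sum_{l=1}^L\Big(\sum_{j\in G_l}\|\xi_j\|_n^2\beta_j^2\Big)^{1/2}\Big\}.\tag{2.1}$$

We write $|\cdot|$ for the Euclidean norm, $(e_j)$ for the canonical basis, and $h_S$ for the vector equal to $h$ on $S$ and to zero elsewhere. Let $A$ be the matrix with unit columns $a_j=\xi_j/|\xi_j|$. To a vector $\beta$ we associate $\theta$, defined by $\theta_j=\|\xi_j\|_n\beta_j$. Then $\|X\beta\|_n=|A\theta|$, and the penalty in (2.1) is $2\lambda|\theta|_G$, where
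$$|h|_G=\sum_{l=1}^L|h_{G_l}|.$$

For $\beta\ne0$, let $\Theta_G(\beta)=\{l:\beta_{G_l}\neq0\}$ and $s=s(\beta)=\operatorname{Card}\Theta_G(\beta)$. Define $u\in\mathbb R^p$ by $u_{G_l}=\theta_{G_l}/|\theta_{G_l}|$ on the active blocks and $u=0$ elsewhere. The *filling* of $\beta$ is
$$q(\beta)=\frac{s}{\text{sum of the $s$ largest values of }u_j^2}\in[1,d].\tag{2.2}$$
If every active block of $\theta$ has exactly $q$ non-zero entries of equal modulus, then $q(\beta)=q$.

## 3 Assumptions

Let $|h|_{(1)}\ge\dots\ge|h|_{(p)}$ be the ordered moduli of the coordinates of $h$. Besides $|h|_G$ and the $\ell_1$ norm $|h|_1$, we use the Slope norm
$$|h|_*=\sum_{j=1}^p\omega_j|h|_{(j)},\qquad \omega_j=\sqrt{\frac{\log(ep/j)}{\log p}}.$$
For $k>0$ and $\phi\in(0,1]$, we consider three conditions, each required for all $h\in\mathbb R^p$.

- **Assumption $\mathrm{RE}_1(k,\phi)$.** $\ \phi|h|\le|Ah|+|h|_1/\sqrt k$.
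- **Assumption $\mathrm{RE}_*(k,\phi)$.** $\ \phi|h|\le|Ah|+|h|_*/\sqrt k$.
- **Assumption $\mathrm{RE}_G(k,\phi)$.** $\ \phi|h|\le|Ah|+|h|_G/\sqrt k$.

Only the last one depends on the ordering.

**Remark 3.1.** Let $N$ be one of the three norms. The corresponding assumption gives $|Ah|\ge\phi|h|/2$ on the cone $N(h)\le\phi\sqrt k|h|/2$. Conversely, it holds if $|Ah|\ge\phi|h|$ on the cone $N(h)\le\sqrt k|h|$. Thus, for $k\le\sqrt p$ and up to constants, $\mathrm{RE}_1$ and $\mathrm{RE}_*$ are the conditions SRE and WRE of [3]. Likewise, $\mathrm{RE}_G$ implies the group RE condition of [14].

**Remark 3.2.** We have $|h|_1/\sqrt{\log p}\le|h|_*\le\sqrt2|h|_1$ and $|h|_1\le\sqrt d\,|h|_G$. Hence $\mathrm{RE}_*(k,\phi)$ implies $\mathrm{RE}_1(k/2,\phi)$. In turn, $\mathrm{RE}_1(k,\phi)$ implies $\mathrm{RE}_*(k/\log p,\phi)$ and, for every ordering, $\mathrm{RE}_G(k/d,\phi)$.

**Remark 3.3.** Suppose that the coherence assumption (A2) of [9] holds for every set of $s$ blocks. Then $|Ah|^2\ge|h|^2-|h|_G^2/(32s)$, which implies $\mathrm{RE}_1(32s,1)$. However, [9] needs (A2) only for the active set, whereas our conditions are global. Our theorems therefore do not contain theirs. We do not need their assumption (A1) on the largest eigenvalue within blocks.

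## 4 Theoretical properties

In this section, $c>0$, $C$, $C_1$ and $C_2$ depend only on $\phi$, and $p$ exceeds a constant depending only on $\phi$. We have not tried to optimize the constants.

### 4.1 Main results

Let $T_K(h)$ be the Euclidean distance from $h$ to the set of vectors with at most $K$ non-zero coordinates. Let $\Gamma_r(h)$ be the sum of the block norms $|h_{G_l}|$ after removal of the $r$ largest.

The key step is the next proposition. It says that a block-sparse vector can be close to the kernel of $A$ only if its energy lies on few coordinates.

**Proposition 4.1.** *Assume $\mathrm{RE}_1(k,\phi)$ with $k\le\sqrt p$. There are a constant $C_1$ and an integer $C_2$ such that the following holds for all but a fraction $2p^{-2}$ of the orderings. For every integer $r\ge1$ with $K=C_2r\le\phi^2k/8$ and every $h\in\mathbb R^p$,*
$$T_K(h)\le C_1\Big(|Ah|+\frac{\Gamma_r(h)}{\sqrt r}\Big).\tag{4.1}$$

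The remaining $K$ coordinates are governed by the Slope norm. This gives a characterization that does not involve the blocks.

**Theorem 4.1.** *Let $X$ be any design and let $0<k\le\sqrt p$.*

*(i) If $\mathrm{RE}_*(k,\phi)$ holds, then $\mathrm{RE}_G(ck,c)$ holds for all but a fraction $2p^{-2}$ of the orderings.*

*(ii) If $\mathrm{RE}_G(k,\phi)$ holds for more than a fraction $p^{-1/20}$ of the orderings, then $\mathrm{RE}_*(k/784,\phi)$ holds.*

Part (i) cannot hold for blocks much longer than $\log p$. Indeed, Gaussian designs with $n$ of order $k\log p$ satisfy $\mathrm{RE}_*$ at order $k$ [3], whereas $\mathrm{RE}_G(ck,c)$ forces the columns of any $s<c^3k$ blocks to be linearly independent.

We now state the SOI.

**Theorem 4.2.** *Consider the model (1.1) and the estimator (2.1) with $\lambda=\kappa\sigma\sqrt{\log(np)/n}$ and $\kappa\ge10$. Let $k\le\sqrt p$, and suppose that we are in one of two cases:*

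*(a) $\mathrm{RE}_*(k,\phi)$ holds, and $\mathcal B=\{\beta\neq0: s(\beta)\le ck\}$;*

*(b) $\mathrm{RE}_1(k,\phi)$ holds, and $\mathcal B=\{\beta\neq0: s(\beta)\le ck\,q(\beta)/d\}$.*

*For all but a fraction $1/p$ of the orderings, for every $\beta^*\in\mathbb R^p$ and every $\beta\in\mathcal B$, we have with probability at least $1-(np)^{-1}$*
$$\|X\hat\beta-X\beta^*\|_n^2\le\|X\beta-X\beta^*\|_n^2+C\kappa^2\sigma^2\,\frac{s(\beta)\log(np)}n.\tag{4.2}$$

The dependence on the filling in case (b) is optimal for every value of $q$.

**Theorem 4.3.** *Let $n=p$ be large enough. Let $1\le k\le\sqrt p$ and $1\le q\le d$ be integers, and set $s_0=\lceil576\,kq/d\rceil$. There is a design with $\|\xi_j\|_n=1$ that satisfies $\mathrm{RE}_1(k,1/2)$ and has the following property.*

*For all but a fraction $p^{-1/4}$ of the orderings, there is a vector $\beta^*$ with at most $s_0$ active blocks, each containing exactly $q$ equal non-zero coefficients, such that*
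$$\mathbb P\Big(\|X\hat\beta-X\beta^*\|_n^2>\frac{\sigma^2}4\ \text{ for every }\lambda\ge0\Big)\ge1-2e^{-n/50}.\tag{4.3}$$
*For at least one ordering, the same holds with only $\lceil s_0/q\rceil$ active blocks.*

The bound (4.3) covers data-driven choices of $\lambda$. The last assertion shows that, for an arbitrary ordering, the order $k/d$ of Remark 3.2 cannot be improved, even for full blocks.

The design also satisfies $\mathrm{RE}_*(k/\log p,1/2)$. Taking $q=1$ therefore shows that the range in case (a) is optimal for orders between $1$ and $\sqrt p/\log p$.

### 4.2 Comparison with the Lasso and the Dantzig selector

Assume $\mathrm{RE}_1(k,\phi)$, and let $\theta^*$ have $q$ non-zero entries of equal modulus in each active block. The SOIs of [6] for the Lasso and the Dantzig selector cover an order of $k$ non-zero coefficients. By Theorems 4.2 and 4.3, the corresponding number for the GVL, under most orderings and in the worst case over designs, is of order
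$$k\,q^2/\log p.$$

For full blocks, the GVL thus gains a factor $\log p$ twice: in the error bound, as shown in [9], and in the number of coefficients allowed. The two ranges coincide when $q$ is of order $\sqrt{\log p}$.

For smaller $q$, grouping can do harm. Take $k\ge d$ and $q\le\sqrt d/400$ in Theorem 4.3. Then $\beta^*$ has at most $s_0q\le k/256$ non-zero coefficients, and $\mathrm{RE}_1(k,1/2)$ implies the conditions of [6] at this sparsity. The Lasso and the Dantzig selector have error $O(\sigma^2k\log p/n)$ with high probability, which tends to zero. The error of the GVL stays above $\sigma^2/4$, however it is tuned.

## 5 Proofs

Throughout, $\pi$ is a uniformly distributed ordering and $g$ is a standard Gaussian vector in $\mathbb R^n$. We set
$$M(g)=\frac1p\sum_{j=1}^p\exp\big(\langle a_j,g\rangle^2/4\big),\qquad\text{so that } M(g)\ge1,\quad \mathbb E M(g)=\sqrt2.$$

We shall use the following *sampling bound*. Draw $m\le p/2$ uniform indices in independent batches, without replacement within each batch; batches of size one are allowed. The indices are all distinct with probability at least $2^{-m}$. Given this, they are distributed as the values of $\pi$ at $m$ fixed positions. Passing from the batches to $\pi$ therefore multiplies probabilities by at most $2^m$.

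The proof of Proposition 4.1 combines a small ball estimate with a net, following the scheme of Rudelson and Vershynin [17]. The net is built by random rounding, as in Livshyts [13]. The small ball estimate rests on the next inequality; see [5].

**Lemma 5.1 (The geometric Brascamp–Lieb inequality).** *Let $\mathcal H$ be a Euclidean space and let $\Lambda_i:\mathcal H\to\mathbb R^n$ be linear maps with $\Lambda_i\Lambda_i^\top=I_n$. Suppose that $c_i>0$ and $\sum_ic_i|\Lambda_ix|^2=|x|^2$ on $\mathcal H$. Then, for non-negative measurable functions $f_i$,*
$$\int_{\mathcal H}\prod_if_i(\Lambda_ix)^{c_i}\,dx\le\prod_i\Big(\int_{\mathbb R^n} f_i\Big)^{c_i}.$$

Bobkov and Chistyakov [7] use the closely related sharp Young inequality to bound densities of sums. We need a bound for discrete vectors that is free of the dimension.

**Lemma 5.2.** *Let $Z_1,\dots,Z_D$ be independent random vectors in $\mathbb R^n$, each taking at most $N$ values. Suppose that $\mathbb P(|Z_i-z|<\rho)\le\delta$ for every $i$ and every value $z$ of $Z_i$. If $\alpha_i>0$, $\sum_i\alpha_i^2=1$ and $t\le\rho/4$, then for all $y\in\mathbb R^n$*
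$$\mathbb P\Big(\Big|\sum_i\alpha_iZ_i-y\Big|\le t\Big)\le2\delta\,(2DN)^{16t^2/\rho^2}.$$

**Proof.** The case $D=1$ is immediate, since $2t<\rho$. Let $D\ge2$. Replacing $Z_i$ by $Z_i-\alpha_iy$, we may take $y=0$. Set
$$\tau^2=\frac{\rho^2}{32\log(2DN)},\qquad\psi(x)=e^{-|x|^2/(2\tau^2)},\qquad c_i=1-\alpha_i^2.$$
Let $z_i(x)$ be a value of $Z_i$ nearest to $x$, and define
$$F_i(x)=\mathbb E\big[\psi(x-Z_i)\mathbf 1\{|Z_i-z_i(x)|<\rho\}\big].$$
On $\mathcal H=\{x\in(\mathbb R^n)^D:\sum_i\alpha_ix_i=0\}$, we bound in two ways the quantity
$$I=(2\pi\tau^2)^{-n(D-1)/2}\int_{\mathcal H}\prod_iF_i(x_i)\,dx.$$

*The upper bound.* The maps $\Lambda_ix=x_i/\sqrt{c_i}$ satisfy the conditions of Lemma 5.1. The Hölder inequality gives $F_i(x_i)\le\delta^{\alpha_i^2}f_i(\Lambda_ix)^{c_i}$, where $f_i(v)=\mathbb E\psi(v-Z_i/\sqrt{c_i})$. Since $\int f_i=(2\pi\tau^2)^{n/2}$ and $\sum_ic_i=D-1$, we get $I\le\delta$.

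*The lower bound.* By independence, $\prod_iF_i$ is a single expectation over $(Z_i)$. Fix values for which $e=\sum_i\alpha_iZ_i$ satisfies $|e|\le t$.

The projection of $(Z_i)$ on $\mathcal H$ is $(Z_i-\alpha_ie)$. Hence the normalized function $\prod_i\psi(x_i-Z_i)$ equals $\psi(e)$ times a Gaussian density on $\mathcal H$. Under this density, $x_i=Z_i-\alpha_ie+\tau g_i$ with $g_i\sim\mathcal N(0,c_iI_n)$.

Suppose that the indicator in $F_i$ vanishes. Then some value $z$ with $|z-Z_i|\ge\rho$ is at least as close to $x_i$ as $Z_i$ is. This implies
$$\tau\Big\langle g_i,\frac{z-Z_i}{|z-Z_i|}\Big\rangle\ge\frac\rho2-t\ge\frac\rho4.$$
The union of these events over $i$ and $z$ has probability at most $DNe^{-\rho^2/(32\tau^2)}=1/2$. Therefore $I\ge\frac12e^{-t^2/(2\tau^2)}\mathbb P(|e|\le t)$, and the lemma follows. ∎

**Lemma 5.3.** *Let $2\le K\le\sqrt p$, and suppose that $|Ah|\ge\phi|h|/2$ whenever $h$ has at most $2K$ non-zero coordinates. Let $J_1,\dots,J_m$ be the values of $\pi$ at $m\le p/2$ fixed positions. If $b\in\mathbb R^m$ and $T_K(b)\ge1/2$, then for all $y\in\mathbb R^n$*
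$$\mathbb P\Big(\Big|\sum_{j=1}^mb_ja_{J_j}-y\Big|\le\frac\phi{120}\Big)\le2^{m+1}p^{-K/8}.$$

**Proof.** Sort the $|b_j|$ in decreasing order. Cut the list into batches $B_1,B_2,\dots$ of size $K$, followed by a shorter remainder. By the sampling bound, at the cost of a factor $2^m$, we may treat these as independent.

Let $t_i=\min_{j\in B_i}|b_j|$ and $W^2=K\sum_it_i^2$. The entries following $B_i$ have modulus at most $t_i$, so $W\ge T_K(b)\ge1/2$. Condition on the remainder and on the batches with $t_i=0$. The rest of the sum is $W\sum_i\alpha_iZ_i$, where
$$\alpha_i=\frac{\sqrt K\,t_i}W,\qquad Z_i=\frac1{\sqrt K\,t_i}\sum_{j\in B_i}b_ja_{J_j}.$$

Consider two outcomes of a batch, and suppose that at least $K/2$ indices of the second do not occur in the first. The two values of $Z_i$ then differ by $Ah$, where $h$ has at most $2K$ non-zero coordinates and at least $K/2$ of them have modulus at least $K^{-1/2}$. These values are thus at distance at least $\rho=\phi/\sqrt8$.

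For a fixed first outcome, the other outcomes have total probability at most $2^K(K/p)^{K/2}\le p^{-K/5}$. Apply Lemma 5.2 with $\delta=p^{-K/5}$, $N=p^K$ and $t=\phi/60$. Since $2DN\le p^{2K}$, we obtain the bound $2p^{-K/5+256K/3600}\le2p^{-K/8}$. ∎

The next lemma links the blocks to the Slope norm, and holds for every design. Its proof adapts the conditioning and relative entropy argument of Marton [15]. Define the norm
$$N_r(h)=\min_{w\in\mathbb R^p}\Big\{|h-w|+|A(h-w)|+\frac{|w|_*}{\sqrt r}\Big\}.$$

**Lemma 5.4.** *For all but a fraction $p^{-2}$ of the orderings, $N_r(h)\le12|h|$ for every integer $1\le r\le\sqrt p$ and every $h$ supported on at most $r$ blocks.*

**Proof.** Let $\nu$ be a probability vector on $\{1,\dots,p\}$, and let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform law. The Jensen inequality and the variational formula for relative entropy give
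$$|\nu|_*^2\log p\le\sum_j\nu_{(j)}\log\frac{ep}j\le2\,\mathrm{KL}(\nu)+2\log\Big(\frac1p\sum_j\sqrt{\frac{ep}j}\Big)\le2\,\mathrm{KL}(\nu)+3.\tag{5.1}$$

Let $m=rd$ and fix a unit vector $b\in\mathbb R^m$. Set $Z=\sum_ib_ie_{J_i}$, where the $J_i$ are independent and uniform. We claim that the event $\mathcal E=\{N_r(Z)>6\}$ has probability at most $p^{-6r}$.

Suppose otherwise, and let $Q=\mathbb P(\cdot\mid\mathcal E)$. Let $\nu_i$ be the law of $J_i$ given $J_1,\dots,J_{i-1}$ under $Q$, and put $w=\sum_ib_i\nu_i$. Under $Q$, the vector $Z-w$ is a sum of martingale differences. As $e_j$ and $a_j$ are unit vectors,
$$\mathbb E_Q|Z-w|^2\le1,\qquad\mathbb E_Q|A(Z-w)|^2\le1.$$
The chain rule gives $\sum_i\mathbb E_Q\mathrm{KL}(\nu_i)=\log(1/\mathbb P(\mathcal E))\le6r\log p$. By the Cauchy–Schwarz inequality and (5.1),
$$\mathbb E_Q|w|_*^2\le\sum_i\mathbb E_Q|\nu_i|_*^2\le15r.$$
Hence $\mathbb E_QN_r(Z)\le2+\sqrt{15}<6$. This contradicts $Q(\mathcal E)=1$ and proves the claim.

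Now take a $1/2$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. A norm bounded by $6$ on the net is bounded by $12$ on the sphere. By the sampling bound and a union bound over the sets of $r$ blocks, the conclusion fails with probability at most $\sum_{r\ge1}L^r10^{rd}p^{-6r}\le p^{-2}$. ∎

We record two consequences. Sort the blocks of $h$ by decreasing norm and write $h=h^{(1)}+h^{(2)}+\cdots$, taking $r$ blocks at a time. Then $|h^{(i+1)}|\le|h^{(i)}|_G/\sqrt r$. For the orderings of Lemma 5.4, it follows that
$$N_r(h)\le12\Big(|h|+\frac{|h|_G}{\sqrt r}\Big),\tag{5.2}$$
and that $h'=h-h^{(1)}-h^{(2)}$ satisfies
$$|h'|\le\frac{\Gamma_r(h)}{\sqrt r},\qquad N_r(h')\le\frac{12\,\Gamma_r(h)}{\sqrt r}.\tag{5.3}$$

**Proof of Proposition 4.1.** Since $2K\le\phi^2k/4$, Assumption $\mathrm{RE}_1(k,\phi)$ implies the hypothesis of Lemma 5.3.

Write $h=H+t$, where $H$ keeps the $K$ coordinates of largest modulus, so that $|t|=T_K(h)$. We have $|H|_1\le\phi\sqrt k|h|/2$ and $|t|_1\le\sqrt d\,|t|_G$. Therefore
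$$\frac\phi2|h|\le|Ah|+\sqrt{\frac dk}\,|t|_G.\tag{5.4}$$

Set $\eta=\phi/2000$ and $C_1=1/\eta$. Suppose that $\pi$ satisfies Lemma 5.4 and that (4.1) fails for some $r$ and $h$. After rescaling,
$$T_K(h)=1,\qquad|Ah|\le\eta,\qquad\Gamma_r(h)\le\eta\sqrt r.$$
Then $|t|_G\le\sqrt r|t|+\Gamma_r(h)\le2\sqrt r$, and (5.4) gives $|h|\le6\sqrt d/\phi$. Let $S$ be the union of the $2r$ largest blocks of $h$, and let $m=2rd$. We discretize $h_S$ and $h'=h-h_S$ in turn.

*The vector $h_S$.* By (5.3), $1-\eta\le T_K(h_S)\le1$. Moreover,
$$|h_S|_1\le\sqrt K|h|+\sqrt m\le6\sqrt{C_2m}/\phi.$$
Round the coordinates of $h_S$, independently and without bias, to neighbouring multiples of $\eta/\sqrt m$. Since the columns of $A$ are unit vectors, some outcome $b$ satisfies $|A(b-h_S)|\le\eta$. Every outcome satisfies $|b-h_S|\le\eta$, so $T_K(b)\ge1/2$.

Index $b$ by the $m$ positions in the chosen blocks. The integer vector $\sqrt m\,b/\eta$ has $\ell_1$ norm at most $mB$, where $B=1+6\sqrt{C_2}/(\phi\eta)$. Thus $b$ lies in a set that does not depend on $\pi$ and has at most $(2e(B+1))^m$ elements.

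*The vector $h'$.* By (5.3), there is $w$ with $|A(h'-w)|\le12\eta$ and $|w|_*\le12\eta\sqrt r$.

The $j$-th largest of the numbers $\langle a_i,g\rangle^2$ is at most $4\log(pM(g)/j)\le4M(g)\log(ep/j)$. Hence $\langle g,Aw\rangle\le2\sqrt{M(g)\log p}\,|w|_*$ for all $w$; a similar estimate is used in [3].

The set $\{Aw:|w|_*\le12\eta\sqrt r\}$ therefore has Gaussian width at most $36\eta\sqrt{r\log p}$. By the Sudakov inequality [18], it has an $\eta$-net with at most $p^{C_3r}$ points, where $C_3$ is absolute. This net does not depend on $\pi$. Let $y$ be a point of the net with $|Aw-y|\le\eta$.

*The union bound.* We have obtained $|Ab+y|\le15\eta\le\phi/120$. By Lemma 5.3, such a choice of blocks, $b$ and $y$ exists with probability at most
$$L^{2r}\,(2e(B+1))^{2rd}\,p^{C_3r}\,2^{2rd+1}\,p^{-C_2r/8}.$$
Since $\log B$ grows only logarithmically with $C_2$, we can choose $C_2$, depending only on $\phi$, so that this is at most $p^{-3r}$. We conclude by summing over $r$ and adding the exceptional orderings of Lemma 5.4. ∎

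**Proof of Theorem 4.1(i).** By Remark 3.2, Proposition 4.1 applies with $k/2$. Its proof shows that (4.1) and Lemma 5.4 hold together outside a fraction $2p^{-2}$ of the orderings.

Let $r=[\phi^2k/(16C_2)]$. If $r=0$, then $k$ is bounded, and the result follows from $|h|\le|h|_G$ for small $c$. Otherwise $r\ge\phi^2k/(32C_2)$.

Write $h=H+t$ as above, with $K=C_2r$. Then $|H|_*\le\sqrt{2K}|h|\le\phi\sqrt k|h|/2$. Let $w$ attain the minimum in $N_r(t)$, and apply $\mathrm{RE}_*(k,\phi)$ to $H+w=h-(t-w)$. This gives
$$\phi|h|-|t-w|\le|Ah|+|A(t-w)|+\frac\phi2|h|+\frac{|w|_*}{\sqrt k}.$$
Using $r\le k$, then (5.2) and (4.1), we obtain
$$\frac\phi2|h|\le|Ah|+N_r(t)\le12(C_1+1)\Big(|Ah|+\frac{|h|_G}{\sqrt r}\Big).$$
This implies $\mathrm{RE}_G(ck,c)$ for a suitable $c$. ∎

**Proof of Theorem 4.1(ii).** Fix $h\neq0$. We show that, with probability at least $1-p^{-1/20}$, there is $\tilde h$ such that
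$$|\tilde h|_G\le27|h|_*,\qquad|\tilde h-h|+|A(\tilde h-h)|\le p^{-1/4}|h|_*.\tag{5.5}$$
Some ordering then satisfies both (5.5) and $\mathrm{RE}_G(k,\phi)$. Applying the latter to $\tilde h$ and using $p^{-1/4}\le k^{-1/2}$, we get $\phi|h|\le|Ah|+28|h|_*/\sqrt k$, as required.

*Level sets.* Relabel the covariates so that $|h_1|\ge\dots\ge|h_p|$. Let $i_0$ be the largest integer with $2^{i_0+1}\le p^{1/10}$. Set $I_0=\{j\le2^{-i_0}p\}$ and, for $i\ge1$,
$$I_i=\{j:2^{-i}p<j\le2^{-i+1}p\},\qquad\mu_i=\operatorname{Card}(I_i)\max_{j\in I_i}|h_j|.$$
The sets $I_0,\dots,I_{i_0}$ form a partition. On $I_0$ we have $\omega_j\ge1/4$, so $|h_{I_0}|_G\le4|h|_*$.

For $1\le i\le i_0$, the set $I_{i+1}$ has at least $\operatorname{Card}(I_i)/3$ elements. Each of them satisfies $|h_j|\ge\max_{j'\in I_i}|h_{j'}|$ and $\omega_j^2\ge i\log2/\log p$. Therefore
$$\sum_{i=1}^{i_0}\mu_i\sqrt{\frac i{\log p}}\le4|h|_*.\tag{5.6}$$

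*Construction of $\tilde h$.* We move the mass of each level set onto blocks that contain many of its elements. For $1\le i\le i_0$, let
$$m_i=\Big[\frac{\log p}{10(i+1)\log2}\Big],\qquad\text{so that}\quad\frac{\log p}{28\,i}\le m_i\le d.$$
Let $S_{il}$ be the set of the first $m_i$ covariates of block $l$. Then
$$P_i:=\mathbb P(S_{il}\subset I_i)\ge2^{-(i+1)m_i}\ge p^{-1/10}.$$
Define
$$F_{il}=\frac{\operatorname{Card}(I_i)}{L\,m_iP_i}\,\mathbf 1\{S_{il}\subset I_i\}\,h_{S_{il}},\qquad\tilde h=h_{I_0}+\sum_{i=1}^{i_0}\sum_{l=1}^LF_{il}.$$
We have $\mathbb EF_{il}=h_{I_i}/L$, so $\mathbb E\tilde h=h$. Each $F_{il}$ is supported on one block, so $|\tilde h|_G\le4|h|_*+V$ with $V=\sum_{i,l}|F_{il}|$. By (5.6),
$$\mathbb EV\le\sum_i\frac{\mu_i}{\sqrt{m_i}}\le22|h|_*.$$

*Fluctuations.* The joint law of the ordered contents of two blocks is within total variation distance $d^2/p$ of the product law. Hence, if $f$ is a vector-valued function of these contents with $|f|\le b$,
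$$\mathbb E\Big|\sum_l\big(f(G_l)-\mathbb Ef(G_l)\big)\Big|^2\le Lb^2+2L^2b^2d^2/p\le3pb^2.$$
We apply this to $F_{il}$, $AF_{il}$ and $|F_{il}|$. All three are bounded in norm by $|F_{il}|_1\le\mu_id\,p^{-9/10}$. Summing over $i$ and using (5.6),
$$\mathbb E\big[|\tilde h-h|+|A(\tilde h-h)|+|V-\mathbb EV|\big]\le3\sqrt3\,d\,p^{-2/5}\sum_i\mu_i\le p^{-3/10}|h|_*.$$
The Markov inequality gives (5.5). ∎

**Proof of Theorem 4.2.** Write $s=s(\beta)$, $q=q(\beta)$ and $\Theta=\Theta_G(\beta)$. Let $u$ be as in Section 2, and set $\Gamma(h)=\sum_{l\notin\Theta}|h_{G_l}|$.

*The design inequality.* We first show that, outside a fraction $2p^{-2}$ of the orderings, all $\beta\in\mathcal B$ and all $h$ satisfy
$$|\langle u,h\rangle|\le C\sqrt s\,|Ah|+\Gamma(h)/2.\tag{5.7}$$

In case (a), Theorem 4.1 gives $\mathrm{RE}_G(c_0k,c_0)$ for some $c_0$, and $|h|_G\le\sqrt s|h|+\Gamma(h)$. If $s\le c_0^3k/16$, it follows that $\sqrt s|h|\le2c_0^{-1}\sqrt s|Ah|+\Gamma(h)/2$. This proves (5.7), since $|u|=\sqrt s$.

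In case (b), take $r=\lceil64C_1^2\rceil s$ and $K=C_2r$. For small $c$ we have $K\le\phi^2k/8$. Write $h=H+t$ as before. Since $\Gamma_r(h)\le\Gamma(h)$, inequality (4.1) gives
$$|\langle u,t\rangle|\le\sqrt s|t|\le C_1\sqrt s|Ah|+\Gamma(h)/8.$$
In particular, $|t|_G\le\sqrt s|t|+\Gamma(h)\le C_1\sqrt s|Ah|+2\Gamma(h)$. By (2.2), the $K$ largest values of $u_j^2$ sum to at most $K/q$. Hence (5.4) yields
$$|\langle u,H\rangle|\le\sqrt{\frac Kq}\,|h|\le\frac{2\sqrt K}\phi|Ah|+\frac2\phi\sqrt{\frac{Kd}{qk}}\Big(C_1\sqrt s|Ah|+2\Gamma(h)\Big).$$
As $sd/(qk)\le c$, the coefficient of $\Gamma(h)$ is at most $1/4$ for small $c$. This proves (5.7).

*The noise.* Consider the symmetric convex set
$$\mathcal K=\Big\{v\in\mathbb R^n:\max_l|(A^\top v)_{G_l}|\le5\sqrt{\log p}\Big\}.$$
The event $M(g)\le8\sqrt2$ has probability at least $7/8$. For fixed $g$ in this event, the Maclaurin inequality gives
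$$\mathbb E_\pi\exp\big(|(A^\top g)_{G_l}|^2/4\big)\le M(g)^d\le p^{5/2}.$$
Thus $\mathbb P_\pi(g\notin\mathcal K)\le Lp^{5/2-25/4}\le p^{-11/4}$. By the Fubini theorem and the Markov inequality, $\mathbb P(g\in\mathcal K)\ge3/4$ outside a fraction $8p^{-11/4}\le p^{-2}$ of the orderings. In total, we have excluded a fraction at most $3p^{-2}\le1/p$.

Fix a remaining ordering and let $g=\varepsilon/\sigma$. Let $E$ be the span of the columns in the blocks of $\Theta$, and let $\Pi$ be the projection on $E$. The Anderson inequality gives $\mathbb P(g-\Pi g\in\mathcal K)\ge3/4$, and the Markov inequality gives $\mathbb P(|\Pi g|\le2\sqrt{sd})\ge3/4$.

The distance from $g$ to $\mathcal K\cap E^\perp$ therefore has median at most $2\sqrt{sd}$. By Gaussian concentration, with probability at least $1-(np)^{-1}$, there is $v\in\mathcal K\cap E^\perp$ such that
$$|g-v|\le2\sqrt{sd}+\sqrt{2\log(np)}.\tag{5.8}$$

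*Conclusion.* This last step is standard; see [4]. Let $h=\hat\theta-\theta$ and $\nu=\sigma/\sqrt n$. The optimality conditions for (2.1) and the convexity of the block norms give
$$\langle A(\hat\theta-\theta^*),Ah\rangle\le\nu\langle g,Ah\rangle-\lambda\big(|\hat\theta|_G-|\theta|_G\big)\le\nu\langle g,Ah\rangle-\lambda\langle u,h\rangle-\lambda\Gamma(h).$$
Since $v\in\mathcal K\cap E^\perp$ and $\kappa\ge10$, we have $\nu\langle v,Ah\rangle\le\lambda\Gamma(h)/2$. By (5.7), the right-hand side is thus at most $\Delta|Ah|$, where $\Delta=\nu|g-v|+C\lambda\sqrt s$. Consequently
$$|A(\hat\theta-\theta^*)|^2-|A(\theta-\theta^*)|^2=2\langle A(\hat\theta-\theta^*),Ah\rangle-|Ah|^2\le\Delta^2.$$
Together with (5.8), this gives (4.2). ∎

**Proof of Theorem 4.3.** We use a nearly singular design and a large signal, as in the lower bounds for the Lasso of Zhang, Wainwright and Jordan [19] and Bellec [2]. Here the nearly null direction trades a few large coefficients for a flat vector, which the block norm penalizes too little.

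*The design.* Let $U=\{1,\dots,s_0\}$, let $V$ be its complement, and set $m=p-s_0$. Put $e_0=s_0^{-1/2}\sum_{j\in U}e_j$ and $\tau^2=1/(4k)$.

For $0<\omega<1/(m-1)$, choose unit vectors $(v_j)_{j\in V}$ in $\mathbb R^V$ with pairwise inner products $-\omega$. They are linearly independent. Define $X=\sqrt nA$ by
$$a_j=e_j\quad(j\in U),\qquad a_j=\tau e_0+\sqrt{1-\tau^2}\,v_j\quad(j\in V).$$
Then $A$ is invertible and $\theta=\beta$.

For any $\theta$, write $\Sigma=\sum_{j\in V}\theta_j$. The number $\gamma=\tau^2-(1-\tau^2)\omega$ lies in $[0,\tau^2]$ for large $p$, so
$$\begin{aligned}|A\theta|^2&=|\theta|^2+2\tau\langle e_0,\theta\rangle\Sigma+\gamma\big(\Sigma^2-|\theta_V|^2\big)\\&\ge(1-\tau^2)|\theta|^2-2\tau|\theta||\theta|_1\ \ge\ \frac{|\theta|^2}4-\frac{|\theta|_1^2}{2k}.\end{aligned}\tag{5.9}$$
Hence $\mathrm{RE}_1(k,1/2)$ holds.

Let $h$ be equal to $-1$ on $U$ and to $\sqrt{s_0}/(\tau m)$ on $V$. Then $Ah$ is a fixed multiple of $\sum_jv_j$, whose squared norm is $m(1-\omega(m-1))$. We take $\omega$ close enough to $1/(m-1)$ to have $|Ah|\le p^{-2}$.

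*The signal.* Let $n_l=\operatorname{Card}(U\cap G_l)$. We consider the orderings for which
$$\sum_l\min(n_l,q)\ge s_0/2.\tag{5.10}$$
The expected number of pairs of elements of $U$ sharing a block is at most $s_0^2d/(2p)$. If (5.10) fails, there are at least $s_0/2$ such pairs. It therefore fails with probability at most $s_0d/p\le p^{-1/4}$. It also holds for an ordering that packs $U$ into $\lceil s_0/q\rceil$ blocks, with at most $q$ elements in each.

In each block meeting $U$, choose $q$ coordinates, of which $\min(n_l,q)$ belong to $U$. Let $\theta^*$ take a large common value on these coordinates and vanish elsewhere. The associated vector $u$ satisfies $\sum_{j\in U}u_j\ge s_0/(2\sqrt q)$.

*The error.* Let $\Pi$ be the projection on $\{A\theta:\theta_U=0,\ \Sigma=0\}$, a space of dimension $m-1\ge0.9n$. Put $z=\varepsilon/\sqrt n$. With probability at least $1-2e^{-n/50}$, we have $|z|\le2\sigma$ and $|\Pi z|\ge0.7\sigma$.

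On this event, suppose that $|A(\hat\theta-\theta^*)|\le\sigma/2$ for some $\lambda\ge0$. The residual $R=z-A(\hat\theta-\theta^*)$ then satisfies $|R|\le3\sigma$. Let $w=A^\top R$. The optimality conditions give $|w_{G_l}|\le\lambda$ for all $l$, with $w_{G_l}=\lambda\hat\theta_{G_l}/|\hat\theta_{G_l}|$ whenever $\hat\theta_{G_l}\ne0$.

We have $|\hat\theta-\theta^*|\le\sigma\|A^{-1}\|/2$. Choose the common value in $\theta^*$ large enough in terms of $\sigma$, $q$ and $A$. Then $|w_j-\lambda u_j|\le\lambda/(6\sqrt q)$ on the active blocks, so that $\sum_{j\in U}w_j\ge\lambda s_0/(3\sqrt q)$. On the other hand, $|w|_1\le\lambda p/\sqrt d$ and $m\ge p/2$. By the definition of $s_0$,
$$\sum_{j\in V}w_jh_j\le4\lambda\sqrt{\frac{s_0k}d}\le\frac{\lambda s_0}{6\sqrt q}.$$
It follows that
$$\frac\lambda{6\sqrt d}\le\frac{\lambda s_0}{6\sqrt q}\le-\langle w,h\rangle=-\langle R,Ah\rangle\le3\sigma p^{-2}.$$
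Thus $|w|\le\sqrt L\,\lambda\le18\sigma p^{-3/2}$.

By the identity in (5.9), $|A\theta|\ge|\theta|/2$ when $\theta_U=0$ and $\Sigma=0$. Hence $|\Pi R|\le2|w|\le\sigma/10$, and
$$|A(\hat\theta-\theta^*)|\ge|\Pi z|-|\Pi R|\ge0.6\,\sigma.$$
This contradiction proves (4.3). ∎
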